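# The Optimal Order of Disjoint Decomposition Bounds for Random Walk Metropolis Algorithms on ℝ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partition the state space of a symmetric random walk Metropolis algorithm on ℝ into countably many intervals. Let $a$ be the spectral gap of the projection chain and $\lambda$ the infimum of the gaps of the restriction chains. The gap of the algorithm is known to be at least $a\lambda/3$. If the target is log-concave on each interval and the increment density is unimodal, we improve this to a universal multiple of $\min\{\lambda,a\sqrt\lambda\}$. For a unimodal target and a log-concave increment density we obtain a bound with three regimes, the middle one being $a^{1/2}\lambda^{5/4}$. Up to constants, for all small $a$ and $\lambda$, these are the best bounds in terms of $a$ and $\lambda$. They settle three of the nine cases in which the target and the increment density are each log-concave, unimodal or arbitrary. In the other six we show that the order $a\lambda$ cannot be improved.

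*Key words and phrases:* Metropolis algorithm, spectral gap, decomposition, log-concavity, trace inequality.

*2020 Mathematics Subject Classification:* Primary 60J05; secondary 65C05.

## 1 Introduction

In this paper, we determine how far the disjoint decomposition bound of Martin and Randall [6] can be improved for random walk Metropolis algorithms on ℝ when the pieces are intervals. Madras and Yuen [5] extended that bound to general reversible chains with countably many pieces, and compared it with the bound of Jerrum et al. [3] on one-dimensional Metropolis chains. Unless escape from a piece is uniformly unlikely, the two bounds differ only by a constant factor. We show that the order of both can be improved, by an amount that depends on the shapes of the target and the proposal. The bounds are proved in Section 2 and the matching examples are in Section 3.

### 1.1 Spectral Gaps.

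Let $\pi$ be a target density on an interval $\Omega$, extended by zero to ℝ, and write $\pi(S)=\int_S\pi$. Let $q$ be an increment density, always assumed symmetric about $0$. From $x$, the Metropolis chain $P$ proposes $y$ with density $q(y-x)$ and accepts with probability $1\wedge\pi(y)/\pi(x)$. Put

$$
\mathcal E(f)=\frac12\iint q(x-y)\,[\pi(x)\wedge\pi(y)]\,(f(x)-f(y))^2\,dx\,dy,\qquad
\operatorname{Var}(f)=\min_{t\in\mathbb R}\int(f-t)^2\pi .
$$

The spectral gap is

$$
\operatorname{Gap}(P)=\inf_f\ \mathcal E(f)/\operatorname{Var}(f), \tag{1}
$$

where it is enough to take bounded $f$ with positive variance. This ratio does not require $\pi$ to be normalized, and we shall not normalize it. We write $\|f\|^2=\int f^2\pi$.

A density is *unimodal* if it is nondecreasing to the left of some point and nonincreasing to its right. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

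## 2 Disjoint Decomposition Theorems for Intervals

Let $\{A_i\}$ be a partition of $\Omega$ into countably many intervals, at least two, each with $\pi(A_i)>0$. The *restriction chain* $P_{[A_i]}$ rejects all moves out of $A_i$. Its gap is given by (1) with the forms $\mathcal E_i$ and $\operatorname{Var}_i$ obtained on replacing $\pi$ by $\pi1_{A_i}$. The *projection chain* has transition probabilities

$$
\bar P(i,j)=\frac{Q(A_i,A_j)}{\pi(A_i)}\quad(i\ne j),\qquad Q(S,S')=\int_S\int_{S'}q(x-y)\,[\pi(x)\wedge\pi(y)]\,dy\,dx .
$$

Its gap is given by (1) with $f$ constant on each piece. Throughout,

$$
a=\operatorname{Gap}(\bar P),\qquad \lambda=\inf_i\operatorname{Gap}(P_{[A_i]}),\qquad \gamma=\sup_i\operatorname*{ess\,sup}_{x\in A_i}P(x,A_i^c).
$$

Both $a$ and $\lambda$ are at most $2$, and in proving lower bounds we may assume that they are positive. The bounds of [6] and [3], in the forms given in [5, Theorems 2.1 and 2.2], are

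$$
\operatorname{Gap}(P)\ge \frac{a\lambda}{3},\qquad
\operatorname{Gap}(P)\ge\min\Big\{\frac a3,\ \frac{a\lambda}{3\gamma+a}\Big\}. \tag{2}
$$

We shall also use the standard estimate for independence samplers (cf. [4]). If $A$ is an interval of length $|A|$ and $H=\operatorname{ess\,sup}_A\pi<\infty$, then

$$
q\ge\kappa\ \text{ on }[-|A|,|A|]\quad\Longrightarrow\quad \operatorname{Gap}(P_{[A]})\ge\kappa\,\pi(A)/H. \tag{3}
$$

This follows from (1) and the inequality $\pi(x)\wedge\pi(y)\ge\pi(x)\pi(y)/H$.

Our first result allows any number of modes, pieces of any lengths, and arbitrary jumps of $\pi$ between pieces.

**Theorem 2.1 (Log-Concave Pieces).** *Suppose that $\pi$ is log-concave on each $A_i$ and that $q$ is unimodal. Then*

$$
\operatorname{Gap}(P)\ge c\,\Phi(a,\lambda),\qquad\text{where}\quad \Phi(a,\lambda)=\min\{\lambda,\ a\sqrt\lambda\}.
$$

The proof needs three lemmas. Part (i) of the first is a classical weighted Hardy inequality.

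**Lemma 2.2.** *Let $p\geq 0$ be integrable and nonincreasing on $(0,\infty)$, with $\int_x^\infty p\le Kp(x)$ for almost every $x>0$.*

*(i) If $G$ is bounded and Lipschitz, then $\int_0^\infty(G-G(0))^2p\le4K^2\int_0^\infty G'^2p$.*

*(ii) Let $f$ be bounded, let $h\in\{\frac12,1\}$, and put*

$$
m=\frac1h\int_0^hf,\qquad D^+=\iint_{0<x<y<x+1}p(y)\,(f(x)-f(y))^2\,dx\,dy.
$$

*Then*

$$
\int_h^\infty(f(x)-f(x-h))^2p(x)\,dx\le8D^+,\qquad \int_h^\infty(f-m)^2p\le C(1+K^2)D^+. \tag{4}
$$

*Proof.* For (i), assume $G(0)=0$. Then

$$
\int_0^\infty G^2p=2\int_0^\infty G(x)G'(x)\Big(\int_x^\infty p\Big)dx\le2K\int_0^\infty|GG'|\,p,
$$

and we apply the Cauchy–Schwarz inequality.

For (ii), start from

$$
(f(x)-f(x-h))^2\le\frac2h\int_{x-h}^x\big[(f(x)-f(z))^2+(f(z)-f(x-h))^2\big]\,dz .
$$

Multiply by $p(x)$, use $p(x)\le p(z)$ in the second term, and integrate over $x>h$. This gives the first bound. Now let $F(x)=h^{-1}\int_{x-h}^xf$ for $x\ge h$, and $F=m$ on $[0,h]$. The first bound gives $\int_0^\infty F'^2p\le32D^+$, and Jensen's inequality gives $\int_h^\infty(f-F)^2p\le2D^+$. Applying (i) to $F$ gives the second bound. □

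We now simplify the target of Theorem 2.1. Fix a piece $A$. An integrable log-concave function with positive integral is bounded, so we may put

$$
H=e^{-1}\sup_A\pi,\qquad B=\{x\in A:\pi(x)\ge H\}.
$$

The set $B$ is an interval of some length $s\in(0,\infty)$. Replace $\pi$ by $\pi\wedge H$ on $A$, and do the same on every piece. By (1), each gap changes by a factor of at most $e$, so it suffices to treat the new target.

When working on one piece we write $p=\pi1_A$ and translate so that $B$ has endpoints $0$ and $s$. The original log-density falls by at least $1$ between its supremum and either side of $B$. By concavity,

$$
p=H\ \text{ on }B,\qquad p(x+z)\le e^{-z/s}p(x)\quad(x>s,\ z\ge0), \tag{5}
$$

and the mirror inequality holds to the left of $0$. Hence $\pi(A)\le3sH$, and Lemma 2.2 applies with $K=2s$.

The next two lemmas concern uniform increments on $[-1,1]$. Put

$$
k(x,y)=[\pi(x)\wedge\pi(y)]\,1_{\{|x-y|\le1\}}.
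$$

For a bounded function $f$, define

$$
u=\frac1s\int_Bf,\qquad v=f-u,\qquad V_A=\int v^2p,\qquad D_A=\iint_{A\times A}k(x,y)(f(x)-f(y))^2\,dx\,dy .
$$

Note that $D^+\le D_A$. We call $A$ *wide* if $s\ge1$ and *narrow* if $s<1$.

**Lemma 2.3.** *(i) If $A$ is wide, then $V_A\le Cs^2D_A$. Moreover, if $A'$ is the set of points of $A$ within distance $1$ of $A^c$, then*

$$
\int_{A'}v^2p\le C(\delta^{-1}D_A+\delta V_A)\qquad(0<\delta\le1). \tag{6}
$$

*(ii) If $A$ is narrow and $d(x)=s+\operatorname{dist}(x,B)$, then $\int(1\wedge d)\,v^2p\le CD_A$.*

*Proof.* We use (4) with $h=1$ and $m=\int_0^1f$.

(i) Since $p=H$ on $(0,1)$, Jensen's inequality gives $\int_0^1(f-m)^2p\le D_A$. Together with (4), this gives $\int_0^\infty(f-m)^2p\le Cs^2D_A$. Also

$$
(u-m)^2\int_0^\infty p\le2sH(u-m)^2\le2\int_B(f-m)^2p .
$$

Therefore $\int_0^\infty v^2p\le Cs^2D_A$. By reflection, $V_A\le Cs^2D_A$.

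Suppose that $A$ has a finite right endpoint $b$, so that $b\ge s$. Let $N$ be an integer with $1\le N\le s$. For $x\in(b-1,b)$ and integers $0\le l<N$,

$$
v(x)^2\le2v(x-l)^2+2N\sum_{j=0}^{N-2}\big(f(x-j)-f(x-j-1)\big)^2 .
$$

All the arguments are positive, so $p(x)\le p(x-j)$ for $0\le j<N$. Multiply by $p(x)$, average over $l$, and integrate over $x$. The integer translates of $(b-1,b)$ are disjoint, so (4) gives

$$
\int_{b-1}^bv^2p\le2V_A/N+16ND_A .
$$

Take $N=\min\{\lfloor s\rfloor,\lfloor1/\delta\rfloor\}$. If $N=\lfloor1/\delta\rfloor$, then $V_A/N\le2\delta V_A$. Otherwise $s\le1/\delta$, and $V_A/N\le CsD_A\le CD_A/\delta$. The left endpoint is treated in the same way, which proves (6).

(ii) By reflection it is enough to integrate over $x>0$. For $0<x<1$ we have $s\,v(x)^2\le\int_B(f(x)-f(z))^2dz$. Hence

$$
s\int_0^1v^2p\le D_A. \tag{7}
$$

This takes care of $B$, on which $d=s$. On $(s,1)$ we have $d(x)=x$, and we use

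$$
x\,v(x)^2\le2\int_0^x(f(x)-f(y))^2dy+2\int_0^xv(y)^2dy .
$$

Multiply by $p(x)$ and integrate over $(0,1)$. Since $\int_y^\infty p\le2s\,p(y)$, we get

$$
\int_0^1x\,v^2p\le2D_A+4s\int_0^1v^2p\le6D_A .
$$

Finally, (7) gives $(m-u)^2\int_1^\infty p\le2s\,p(1)\int_0^1v^2\le2D_A$. With (4), this shows that $\int_1^\infty v^2p\le CD_A$. □

A narrow piece may be left in one step from any of its points, and no bound like (6) is available. Instead, we show that replacing $f$ by $u$ on such a piece costs only a logarithmic factor.

**Lemma 2.4.** *Let $A$ be narrow, let $0<\varepsilon\le1$, and put $\Lambda=1+\log(1/\varepsilon)$. For every bounded $g$,*

$$
\int_A\!\int_{\mathbb R}k(x,y)(u-g(y))^2\,dy\,dx\le C\Lambda\Big[\int_A\!\int_{\mathbb R}k(x,y)(f(x)-g(y))^2\,dy\,dx+\varepsilon V_A\Big]+CD_A .
$$

*Proof.* Let $Y=[s-1,1]$, the set of points that are within distance $1$ of all of $B$. For $y\notin Y$ we use

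$$
(u-g(y))^2\le2(f(x)-g(y))^2+2v(x)^2. \tag{8}
$$

The set $[x-1,x+1]\setminus Y$ has measure at most $2\wedge d(x)$, and $k(x,y)\le p(x)$ for $x\in A$. By Lemma 2.3(ii), the last term of (8) contributes at most $CD_A$.

Now fix $y\in Y$ with $\pi(y)>0$, and put

$$
t=H\wedge\pi(y),\qquad \tau=H\wedge(\pi(y)/\varepsilon),\qquad T=\{x\in[y-1,y+1]:p(x)\ge\tau\}.
$$

Then $t\le\tau\le t/\varepsilon$. The set $T$ is an interval containing $B$, and $k(x,y)=t$ for $x\in T$. If $x\in[y-1,y+1]$ is at distance $z>0$ from $T$, then $p(x)\le\tau e^{-z/s}$ by (5). Therefore

$$
\int_Ak(x,y)\,dx\le t|T|+2t\int_0^\infty\big(1\wedge\varepsilon^{-1}e^{-z/s}\big)\,dz=t|T|+2ts\Lambda\le3\Lambda\,t|T|. \tag{9}
$$

We claim that

$$
t|T|\,(u-g(y))^2\le2\int_Tk(x,y)(f(x)-g(y))^2dx+2\varepsilon V_A. \tag{10}
$$

If $\tau=H$, then $T=B$, and (10) follows from Jensen's inequality. If $\tau<H$, then $t=\varepsilon\tau\le\varepsilon p$ on $T$, and (10) follows by integrating (8) over $T$. Combine (9) and (10), and integrate over $Y$, whose length is at most $2$. □

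*Proof of Theorem 2.1.* Fix a bounded $f$. From now on, $u$ denotes the step function whose value on each piece is the average defined above, and $v=f-u$. Neither depends on $q$. We shall show that

$$
\mathcal E(u)\le C\big(\delta^{-1}\mathcal E(f)+\delta\|v\|^2\big)\qquad(0<\delta\le1). \tag{11}
$$

First let $q$ be uniform on $[-1,1]$. Put

$$
D(f,g)=\iint k(x,y)(f(x)-g(y))^2dx\,dy.
$$

This is symmetric in $f$ and $g$, and $D(f,f)=4\mathcal E(f)$. Let $f_1$ equal $u$ on the narrow pieces and $f$ elsewhere. Summing Lemma 2.4 over the narrow pieces gives

$$
D(f_1,g)\le C\Lambda\big[D(f,g)+\varepsilon\|v\|^2\big]+CD(f,f).
$$

Apply this first with $g=f$ and then with $g=f_1$, to obtain

$$
D(f_1,f_1)\le C\Lambda^2\big[D(f,f)+\varepsilon\|v\|^2\big].
$$

With $\varepsilon=\delta^2$ we have $\Lambda^2\le C/\delta$, so $D(f_1,f_1)$ is bounded by the right side of (11).

Only pairs of points in different pieces contribute to $D(u,u)$. The difference $f_1-u$ equals $v$ on wide pieces and vanishes on narrow ones. Since $\int k(x,y)\,dy\le2\pi(x)$,

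$$
D(u,u)\le3D(f_1,f_1)+12\sum_{A\text{ wide}}\int_{A'}v^2\pi .
$$

Now (6) proves (11) for this $q$.

By a change of scale, (11) holds with the same constant for uniform increments on any $[-r,r]$. A symmetric unimodal $q$ is a mixture of these uniform densities (Khinchine's representation), and $\mathcal E$ is linear in $q$. Averaging over $r$ proves (11) in general.

Let $\mu$ be the $\pi$-mean of $f$ on $A_i$. On that piece,

$$
\pi(A_i)(u-\mu)^2\le3sH(u-\mu)^2\le3\operatorname{Var}_i(f),
$$

so $V_{A_i}\le4\operatorname{Var}_i(f)$. Summing gives $\|v\|^2\le4\mathcal E(f)/\lambda$. Taking $\delta=\sqrt{\lambda/2}$ in (11), we conclude that

$$
\operatorname{Var}(f)\le2\|v\|^2+\frac2a\,\mathcal E(u)\le C\Big(\frac1\lambda+\frac1{a\sqrt\lambda}\Big)\mathcal E(f).\qquad\square
$$

**Remarks.** Splitting $f$ into a step function and a remainder is the method of Jerrum et al. [3]. Their estimate amounts to $\mathcal E(u)\le C(\mathcal E(f)+\gamma\|v\|^2)$. The new ingredient is (11), a nonlocal analogue of the classical multiplicative trace inequality for Sobolev functions.

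When $\gamma$ is bounded below, Theorem 2.1 improves on both bounds in (2) by a factor of order $\min\{1/a,1/\sqrt\lambda\}$. When $\gamma$ is much smaller than $\sqrt\lambda$, the second bound in (2) can still be the better one. We have not tried to optimize the constants.

Later decomposition theorems go in other directions. Miracle, Streib and Streib [8] refine (2) using an additional spectral parameter or an orthogonality condition. Hermon and Salez [1], following [3], obtain bounds of minimum type when adjacent pieces can be suitably coupled. Qin [9, 10] extends the product form to a general operator framework and to mixture targets. We know of no earlier bound with the dependence $a\sqrt\lambda$ under shape assumptions alone.

For a target that is only unimodal, a narrow peak can change the answer.

**Theorem 2.5 (Unimodal Targets).** *Suppose that $\pi$ is unimodal and that $q$ is log-concave. Then*

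$$
\operatorname{Gap}(P)\ge c\,\Psi(a,\lambda),\qquad\text{where}\quad\Psi=\max\big\{a\lambda,\ \min\{\Phi,\ \lambda\sqrt\Phi\}\big\}.
$$

*For $a,\lambda\le1$ this reads*

$$
\Psi(a,\lambda)=\begin{cases}a\lambda^{1/2},& a\le\lambda^{3/2},\\ a^{1/2}\lambda^{5/4},&\lambda^{3/2}\le a\le\lambda^{1/2},\\ a\lambda,&a\ge\lambda^{1/2}.\end{cases}
$$

In the proof, the following lemma takes the place of log-concavity of the target.

**Lemma 2.6.** *Let $p\ge0$ be integrable on ℝ and nonincreasing on $(m,\infty)$. Suppose that $\min_t\int(G-t)^2p\le L^2\int G'^2p$ for all bounded Lipschitz $G$. Then $\int_x^\infty p\le4Lp(x)$ for $x>m$, and for all such $G$,*

$$
\int_m^\infty(G-G(m))^2p\le64L^2\int_m^\infty G'^2p .
$$

*Proof.* Suppose that $\tau=\int_x^\infty p>0$, and let $X$ have density $\tau^{-1}p1_{(x,\infty)}$. Apply the hypothesis to $G(y)=(y-x)_+\wedge n$ and let $n\to\infty$. This shows that $X$ has variance at most $L^2$. Its density is at most $p(x)/\tau$, so its variance is at least $\tau^2/(12p(x)^2)$, the value for a uniform density of that height. This proves the first claim. The second follows from Lemma 2.2(i). □

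*Proof of Theorem 2.5.* By (2), it suffices to prove that $\operatorname{Gap}(P)\ge c\min\{\Phi,\lambda\sqrt\Phi\}$. Place the mode at $0$. We shall repeatedly use the fact that $\pi(z)\ge\pi(x)\wedge\pi(y)$ for $x<z<y$, $z\neq0$.

*Step 1: Reduction to uniform increments.* Put

$$
D_r=\iint_{|x-y|\le r}[\pi(x)\wedge\pi(y)](f(x)-f(y))^2dx\,dy.
$$

If $r<y-x\le3r/2$, then $[y-r,x+r]$ is a subinterval of $[x,y]$ of length at least $r/2$. Hence

$$
(f(x)-f(y))^2\le\frac4r\int_{y-r}^{x+r}\big[(f(x)-f(z))^2+(f(z)-f(y))^2\big]\,dz .
$$

Integration gives $D_{3r/2}\le5D_r$, and so $D_r\le5r^4D_1$ for $r\ge1$.

Rescale so that $\{q\ge q(0)/e\}$ has endpoints $\pm1$. Then $q(z)\le q(0)e^{-|z|}$ for $|z|>1$, and $c\le q(0)\le C$. It follows that

$$
cD_1\le\mathcal E(f)\le C\sum_{j\ge0}e^{-j}D_{j+1}\le CD_1 .
$$

The same argument applies to each unimodal density $\pi1_{A_i}$. Thus $\operatorname{Gap}(P)$, $a$ and $\lambda$ change by bounded factors if we take $q$ uniform on $[-1,1]$, as we now do.

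*Step 2: A Poincaré inequality for $\pi$.* Let $G$ be bounded and Lipschitz. The pairs $x<y\le x+1$ that straddle a given point have measure $1/2$. By Cauchy–Schwarz and unimodality,

$$
\iint_{x<y\le x+1}[\pi(x)\wedge\pi(y)]\Big(\int_x^y|G'|\Big)^2dx\,dy\le\frac12\int G'^2\pi. \tag{12}
$$

This also holds for $\pi1_{A_i}$. Therefore $\operatorname{Var}_i(G)\le L^2\int_{A_i}G'^2\pi$, where $L=\sqrt{2/\lambda}\ge1$.

Let $m_i$ be the point of the closure of $A_i$ nearest to $0$, and let $u=G(m_i)$ on $A_i$. Applying Lemma 2.6 on both sides of each $m_i$ gives

$$
\|G-u\|^2\le64L^2\int G'^2\pi. \tag{13}
$$

Suppose that $A_i$ has a finite right endpoint $b>m_i$. Then $m_i\ge0$. Put $R(x)=\int_{m_i}^x|G'|$ on $[m_i,b]$. We claim that

$$
\pi(b-)\,R(b)^2\le130L\int_{A_i}G'^2\pi. \tag{14}
$$

If $b-m_i\le L$, this follows from Cauchy–Schwarz. Otherwise, for $x\in(b-L,b)$ we have

$$
\pi(b-)R(b)^2\le2\pi(x)R(x)^2+2L\int_{A_i}G'^2\pi.
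$$

Averaging over $x$ and applying Lemma 2.6 to $R$ proves (14).

Now let $x\in A_i$ and $y\in A_j$, with $i\ne j$ and $x<y\le x+1$. Then $|u(x)-u(y)|\le\int_{m_i}^{m_j}|G'|$. The interval $[m_i,m_j]$ is covered by $[x,y]$, together with $[m_i,x]$ if $m_i<x$, and $[y,m_j]$ if $y<m_j$.

The contribution of $[x,y]$ to $\mathcal E(u)$ is controlled by (12). If $m_i<x$, then the right endpoint $b$ of $A_i$ satisfies $0\le m_i<b\le y$. So $\pi(y)\le\pi(b-)$, and (14) applies. For each $i$, the pairs $(x,y)$ in question have measure at most $1/2$. The case $y<m_j$ is symmetric. Hence $\mathcal E(u)\le CL\int G'^2\pi$.

Combining this with (13),

$$
\operatorname{Var}(G)\le2\|G-u\|^2+\frac2a\,\mathcal E(u)\le M^2\int G'^2\pi,\qquad\text{where } M=\frac{C}{\sqrt{\Phi(a,\lambda)}}\ge1 .
$$

Lemma 2.6, applied now to $\pi$ itself, gives

$$
\pi((x,\infty))\le4M\pi(x)\qquad(x>0). \tag{15}
$$

*Step 3: The neighbourhood of the mode.* Let $W=[-\frac12,\frac12]$ and $0<t<\operatorname{ess\,sup}\pi$. The set $\{\pi>t\}\cap[-1,1]$ has positive measure. It therefore contains a set $S$ of positive measure that lies in one piece $A_i$ and has $\pi(S)\le\pi(A_i)/2$. Then

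$$
\tfrac12\lambda t|S|\le\lambda\operatorname{Var}_i(1_S)\le\mathcal E_i(1_S)\le\tfrac12|S|\,\pi([-2,2])\le2|S|\,\pi(W),
$$

where the last step uses unimodality. Thus $\lambda\operatorname{ess\,sup}\pi\le4\pi(W)$, and (3) gives $\operatorname{Gap}(P_{[W]})\ge\lambda/8$.

*Step 4: Conclusion.* Let $f$ be bounded, and subtract a constant so that $\int_Wf\pi=0$. By Step 3, $\int_Wf^2\pi\le8\mathcal E(f)/\lambda$. Put $m=2\int_0^{1/2}f$. By (15) and Lemma 2.2(ii),

$$
\int_{1/2}^\infty(f-m)^2\pi\le CM^2\mathcal E(f).
$$

By (15) again,

$$
m^2\,\pi((\tfrac12,\infty))\le8M\pi(\tfrac12)\int_0^{1/2}f^2\le8M\int_Wf^2\pi\le\frac{64M}{\lambda}\,\mathcal E(f).
$$

The negative half-line is treated in the same way. So $\operatorname{Var}(f)\le C(M^2+M/\lambda)\,\mathcal E(f)$, as required. □

**Remark.** Hardy inequalities were applied to Metropolis chains on ℝ by Miclo and Roberto [7]. Jarner and Yuen [2] bounded the gap for monotone log-concave targets by conductance. Those papers estimate the gap directly from the target, whereas our question is how much $a$ and $\lambda$ determine.

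The next theorem answers that question up to constants. Its proof is completed in Section 3.

**Theorem 2.7 (Optimality).** *There is a universal $c_0>0$ such that the following holds for all $\alpha,\beta\in(0,c_0]$. Fix a row and a column of the table below. Take the infimum of $\operatorname{Gap}(P)$ over all $\pi$ and symmetric $q$ of those types, and all partitions into intervals, such that $a\ge\alpha$ and $\lambda\ge\beta$. This infimum lies between $c$ and $C$ times the corresponding entry.*

| | $q$ log-concave | $q$ unimodal | $q$ arbitrary |
|---|---|---|---|
| $\pi$ log-concave | $\Phi(\alpha,\beta)$ | $\Phi(\alpha,\beta)$ | $\alpha\beta$ |
| $\pi$ unimodal | $\Psi(\alpha,\beta)$ | $\alpha\beta$ | $\alpha\beta$ |
| $\pi$ arbitrary | $\alpha\beta$ | $\alpha\beta$ | $\alpha\beta$ |

*The first row is unchanged if $\pi$ need only be log-concave on each piece. The first column is unchanged if $q$ must be uniform on an interval.*

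## 3 Examples

Each function $F$ in the table is nondecreasing in both variables. So the lower bounds in Theorem 2.7 follow from (2) and Theorems 2.1 and 2.5. Also $F(K\alpha,K\beta)\le K^2F(\alpha,\beta)$ for $K\ge1$. For the upper bounds it is therefore enough to find, for all $\alpha,\beta\in(0,\frac14]$, an example with

$$
a\ge c\alpha,\qquad\lambda\ge c\beta,\qquad\operatorname{Gap}(P)\le CF(\alpha,\beta).
$$

We say that such a family *attains* $F$. Propositions 3.1–3.4 supply the families for all nine entries.

Besides (3), we use three estimates. First, if $\pi$ is constant on an interval $A$ of length $\ell\ge1$ and $q$ is uniform on $[-1,1]$, then Lemma 2.3(i) gives

$$
\operatorname{Gap}(P_{[A]})\ge c/\ell^2. \tag{16}
$$

Second, taking $f=1_S$ in (1) gives

$$
\operatorname{Gap}(P)\le Q(S,S^c)\big(\pi(S)^{-1}+\pi(S^c)^{-1}\big). \tag{17}
$$

Third, if the pieces can be listed as $A_0,\dots,A_n$ with $Q(A_{j-1},A_j)\ge\varphi$ for all $j$, then

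$$
a\ge\frac{\varphi}{n\,\pi(A_0^c)}. \tag{18}
$$

Indeed, a step function $u$ with values $u_j$ satisfies $(u_j-u_0)^2\le n\,\mathcal E(u)/\varphi$ by Cauchy–Schwarz.

### 3.1 A Metropolis Algorithm with Two Modes

We begin by comparing Theorem 2.1 with (2) on a simple target. Let $\pi(x)=\exp(-\big||x|-R\big|)$ with $R\ge1$, and let $q$ be uniform on $[-\rho,\rho]$ with $\rho\le1$. The pieces are the two half-lines, on each of which $\pi$ is log-concave with $s=2$.

Lemma 2.3(i), after a change of scale, and the test function $f(x)=x$ show that $\lambda$ has order $\rho^2$. Each piece has mass between $1$ and $2$, and the flow $Q$ between them has order $\rho e^{-R}$. So $a$ has order $\rho e^{-R}$. Also $\gamma=1/2$.

Both bounds in (2) therefore have order $\rho^3e^{-R}$, while Theorem 2.1 gives

$$
\operatorname{Gap}(P)\ge c\rho^2e^{-R}.
$$

This is the true order, as one sees by taking $f(x)=\max\{-1,\min\{x,1\}\}$ in (1).

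### 3.2 Uniform Increments with a Flat or Peaked Target

**Proposition 3.1.** *With $q$ uniform on $[-1,1]$, uniform targets attain $\Phi$, and nonincreasing targets on bounded intervals attain $\Psi$.*

*Proof.* Take an integer $n\ge1$ and a real $\ell\ge1$, and put $N=n\ell$. Partition $\Omega=[0,N+1)$ into $A_0=[0,1)$ and $n$ consecutive intervals $A_1,\dots,A_n$ of length $\ell$. Consider the targets

$$
\pi_1=1,\qquad \pi_2(x)=\begin{cases}N/\beta,&0\le x<\beta,\\1,&\beta\le x<N+1,\end{cases}
$$

with chains $P_1$ and $P_2$. For both, $Q(A_{j-1},A_j)=1/4$. By (18), (3) and (16),

$$
a\ge\frac1{4n^2\ell},\qquad\lambda\ge c\min\{\beta,\ell^{-2}\}.
$$

Use $f(x)=x$ in (1) for $P_1$, and $S=[0,\beta)$ in (17) for $P_2$. This gives

$$
\operatorname{Gap}(P_1)\le2/N^2,\qquad\operatorname{Gap}(P_2)\le2\beta/N .
$$

Suppose first that $\alpha\le\sqrt\beta$. Take $\ell=\beta^{-1/2}$ and $n=\lceil\beta^{1/4}\alpha^{-1/2}\rceil$. Then $a\ge\alpha/16$, $\lambda\ge c\beta$ and $N\ge\alpha^{-1/2}\beta^{-1/4}$. Hence

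$$
\operatorname{Gap}(P_1)\le2\alpha\beta^{1/2},\qquad\operatorname{Gap}(P_2)\le2\alpha^{1/2}\beta^{5/4}.
$$

The first of these bounds is $2\Phi(\alpha,\beta)$, and the smaller of the two is $2\Psi(\alpha,\beta)$.

Suppose next that $\alpha>\sqrt\beta$, and take $n=1$. For $P_1$ choose $\ell=\beta^{-1/2}$. Then (18), with the two pieces listed in reverse order, gives $a\ge1/4$, while $\operatorname{Gap}(P_1)\le2\beta=2\Phi(\alpha,\beta)$. For $P_2$ choose $\ell=1/\alpha$. Then $a\ge\alpha/4$, while $\operatorname{Gap}(P_2)\le2\alpha\beta=2\Psi(\alpha,\beta)$. In both cases $\lambda\ge c\beta$. □

### 3.3 Increments on Two Scales

**Proposition 3.2.** *Nonincreasing targets on bounded intervals, with unimodal increments, attain $\alpha\beta$.*

*Proof.* Use $\pi_2$ and the partition above, with $\ell=1$ and $n=N=\lceil1/\alpha\rceil$. Let $q$ be the equal mixture of the uniform densities on $[-1,1]$ and $[-n-1,n+1]$. By (3), $\lambda\ge\beta/4$.

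For every $j\ge1$ we have $Q(A_0,A_j)\ge1/(4(n+1))$. A step function $u$ therefore satisfies

$$
\operatorname{Var}(u)\le\sum_{j=1}^n(u_j-u_0)^2\le4(n+1)\,\mathcal E(u),
$$

so $a\ge\alpha/6$. For $S=[0,\beta)$ we have $Q(S,S^c)\le\beta$, and (17) gives $\operatorname{Gap}(P)\le2\beta/n\le2\alpha\beta$. □

### 3.4 Uniform Increments with Pieces Matched to the Step Size

The first example of [5] uses uniform increments on $[-\rho,\rho]$ and intervals of length $\rho$. For general targets, the order $a\lambda$ cannot be improved even with this choice.

**Proposition 3.3.** *With $q$ uniform on $[-1,1]$ and the pieces $A_0=[-1,0)$ and $A_1=[0,1)$, there are targets that attain $\alpha\beta$.*

*Proof.* Put $w=\alpha\beta$ and

$$
\pi(x)=\begin{cases}1/\beta,&x\in[-1,-\frac12]\cup[0,w],\\1,&x\in[\frac12,1),\\0&\text{otherwise.}\end{cases}
$$

By (3), $\lambda\ge\beta/4$. Moves between $[-\frac34,-\frac12]$ and $[0,w]$ give $Q(A_0,A_1)\ge\alpha/8$. Since $\pi(A_1)=\alpha+\frac12\le1$, (18) gives $a\ge\alpha/8$.

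The set $S=[\frac12,1)$ can be left only through $[0,w]$, so $Q(S,S^c)=w/4$. Both $S$ and $S^c$ have mass at least $1/2$. By (17), $\operatorname{Gap}(P)\le\alpha\beta$. □

### 3.5 Nearly Periodic Increments

**Proposition 3.4.** *Uniform targets with symmetric increment densities attain $\alpha\beta$.*

*Proof.* Let $n=\lceil\alpha^{-1/2}\rceil$ and $J=n+\frac12$. Take $\pi=1$ on $\Omega=[0,2J)$, with pieces $I_j=[j,j+1)$ for $0\le j\le2n$. With probability $\beta$ the increment is uniform on $[-1,1]$. Otherwise it is $\pm J+U$, with a fair sign and an independent $U$ uniform on $[-\beta/2,\beta/2]$. By (3), $\lambda\ge\beta/2$.

For $0\le j<n$, the increment $J+U$ sends $(j+\frac18,j+\frac38)$ into $I_{j+n}$, and sends $(j+\frac58,j+\frac78)$ into $I_{j+n+1}$. So consecutive pieces in the list

$$
I_n,\ I_0,\ I_{n+1},\ I_1,\ \dots,\ I_{n-1},\ I_{2n}
$$

have flow at least $1/16$. By (18), $a\ge1/(64n^2)\ge c\alpha$.

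The function $f(x)=\operatorname{dist}(x,J\mathbb Z)$ is $1$-Lipschitz and has period $J$, so $\mathcal E(f)\le\beta|\Omega|$. Also $\operatorname{Var}(f)=J^2|\Omega|/48$. Hence $\operatorname{Gap}(P)\le48\alpha\beta$. □

This completes the proof of Theorem 2.7.

**Remark.** This example was suggested by the nearly periodic chain of [5, Section 3.2], which is not a random walk and serves there to reverse the ranking of the two bounds in (2). Here the long jumps move the projection chain along the whole list of pieces, while the position modulo $J$ hardly changes.

### 3.6 A Metropolis Algorithm in the Plane

Theorem 2.1 has no analogue for general convex pieces in $\mathbb R^2$. The definitions of Sections 1 and 2, and the estimate (18), carry over unchanged.

**Proposition 3.5.** *With increments uniform on $[-1,1]^2$, uniform targets on rectangles, partitioned into rectangles, attain $\alpha\beta$.*

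*Proof.* Let $\ell=\beta^{-1/2}$ and $n=\lceil\alpha^{-1/2}\rceil$, and take $\pi=1$ on $[0,2n\ell)\times[0,2)$. Divide this into two rows of height $1$. Cut the lower row at the even multiples of $\ell$ and the upper row at the odd multiples, as in a brick wall.

The $2n+1$ pieces can be listed so that consecutive ones share a horizontal segment of length $\ell$. The flow between two such pieces is at least $\ell/8$. The total mass is $4n\ell$, so (18) gives $a\ge1/(64n^2)\ge c\alpha$.

On a piece, let $f_0(x)$ and $\sigma^2(x)$ be the mean and variance of $f$ on the vertical segment with abscissa $x$. With $x$ and $y$ ranging over the base of the piece,

$$
\mathcal E_i(f)=\frac18\iint_{|x-y|\le1}\big[(f_0(x)-f_0(y))^2+\sigma^2(x)+\sigma^2(y)\big]\,dx\,dy,
$$

while $\operatorname{Var}_i(f)=\operatorname{Var}_i(f_0)+\int\sigma^2$. By (16), $\lambda\ge c/\ell^2=c\beta$. Finally, taking $f$ to be the first coordinate in (1) gives $\operatorname{Gap}(P)\le C/(n\ell)^2\le C\alpha\beta$. □
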